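# Beta diffusion trees and a sharp one-nat limit on the asymptotic gain over independent features

Claude

*Autonomous unpublished manuscript*

## Abstract

The *beta diffusion tree* (Heaukulani, Knowles and Ghahramani, 2014) arranges latent features in a hierarchy, and its factor analysis model was found to predict better than one built on the Indian buffet process. We determine how large this gain can be as the sample grows. For independent rows from a fixed density with finite second moment and finite entropy, no model gains more than one nat per row in expected average predictive log-likelihood. The beta diffusion tree attains whatever gain is available, and the constant one cannot be lowered.

The main step is a lower bound for tree-structured features. On a low-noise mixture whose $m$ centres form a Sidon set, a tree needs depth proportional to $m$ to recover any fixed part of that nat, however many features it has. It follows that nearly the largest possible gain occurs on data with no hierarchy. We also give a distribution with $d$ binary causes that a correlated Indian buffet process learns from polynomially many rows. On it, for large $d$, the beta diffusion tree with its original hyperpriors still has a constant average loss per row after $2^d$ rows.

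## 1. Introduction

A latent feature model explains each row of a data matrix by a set of unobserved features. In the linear Gaussian version, the row is the sum of their loadings plus noise. Under the *Indian buffet process* (IBP; Griffiths and Ghahramani, 2011; Ghahramani et al., 2007), features are switched on independently. This is awkward for, say, photographs that each show exactly one of a kitchen, a street or a beach.

The beta diffusion tree (BDT) of Heaukulani et al. (2014) makes the features dependent through a random tree. Its authors report higher test log-likelihoods than the IBP and two correlated versions of it, and read this as evidence of hierarchical structure. We ask how far such an improvement can go, and what a tree must look like to deliver it.

### 1.1 Factor models, regret, and depth

All models in this article have rows
$$
y_n=\sum_k z_{n,k}x_k+\sigma_Y\zeta_n\in\mathbb R^D,
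$$
with binary feature indicators $z_{n,k}$, loadings $x_k$ and standard Gaussian vectors $\zeta_n$. As in Heaukulani et al. (2014), $1/\sigma_Y^2$ has an independent $\mathrm{gamma}(1,1)$ prior. The other hyperparameters are positive, except that the stop rate may be zero. Unless stated otherwise, they are fixed or have any proper prior that does not depend on the dimensions of the data.

Each model has a random *environment*, with prior $\Pi$, given which the rows are independent with some density $\nu$. Write $q_N=\int\nu^{\otimes N}\,d\Pi$. If the rows really come independently from a density $f$, the *regret* is
$$
R_N(f):=\mathrm{KL}(f^{\otimes N}\,\|\,q_N)=\sum_{n=0}^{N-1}\mathbb E\,\mathrm{KL}\bigl(f\,\|\,q(\cdot\mid y_1,\dots,y_n)\bigr).
$$
Thus $R_N/N$ is the expected shortfall in log-likelihood on a held-out row, averaged over training sizes below $N$. The *gain* of one model over another is the difference of their shortfalls. Logarithms are natural, and $f$ is *regular* if it has a finite second moment and $\int f\log f<\infty$.

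We prove three things.

1. For every regular $f$, the shortfall of the BDT tends to zero and that of the IBP is asymptotically at most one. The constant one is sharp in every dimension (Theorem 3).
2. On suitable low-noise mixtures with many components, every tree whose mean depth is a small enough fraction of the number of components loses $1-\epsilon$ nats per row (Theorem 2). A chain with one node per component loses nothing.
3. On an explicit example, the BDT with its original hyperpriors needs exponentially more data than the IBP-IBP model, the runner-up in the original experiments (Theorem 4).

These results concern exact posteriors and whole held-out rows. The one-nat limit is asymptotic in $N$ for fixed $f$, so it does not bound the finite-sample scores reported by Heaukulani et al. (2014).

### 1.2 Related work

Heaukulani et al. (2014) prove that the BDT is exchangeable, derive it as a limit of finite schemes, and compute its expected number of leaves. Their model comparisons are empirical, as are those of Doshi-Velez and Ghahramani (2009), who introduced the correlated IBPs. Chen et al. (2016) compare posterior contraction under the IBP and the phylogenetic IBP, where the tree relates objects rather than features. We know of no earlier bound on the predictive gain from dependence between features, or on the depth needed to obtain it.

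Our upper bounds combine familiar tools: the Poisson description of the IBP (Thibaux and Jordan, 2007), the prior mass bound on regret (Barron, 1998), and approximation by Gaussian mixtures (Ghosal et al., 1999). The chain below is a form of stick-breaking (Sethuraman, 1994). The star below rests on the classical fact that a compound Poisson law of rate one dominates $1/e$ times its jump law.

The lower bound belongs to Littlewood–Offord theory, where two lines of work are closest. Fox, Kwan and Sauermann (2021) prove bounds of the form $1/e+o(1)$ for point probabilities of linear forms and nonnegative polynomials in rare Bernoulli variables. Fox, Kwan and Spink (2023) show that a sum of many nondegenerate independent vectors rarely lands in a set containing no large sumset; see also Grebennikov and Kwan (2025). Lemma 2(a) adapts their argument, using decoupling (Costello et al., 2006) and a theorem of Kleitman (1970). Theorem 1 needs a further decomposition, because its summands are dependent and need be neither rare nor nondegenerate.

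### 1.3 Outline of the article

In Section 2 we define a class of trees that covers both the IBP and the BDT, and prove the lower bound. Section 3 applies it to the gain over the IBP, and Section 4 to the comparison with the IBP-IBP model. Section 5 lists open questions. The appendices contain the estimates for independent sums and for prior masses.

## 2. Gated trees

A *gated tree* is a finite rooted tree with a loading $x_v\in\mathbb R^D$ at each node $v$ and a probability $g_b$ on each branch $b$. Each branch is independently *open* with its probability. A node is *reached* if its path from the root is open, and the *output* is
$$
W:=\sum_{v\text{ reached}}x_v .
$$
A reached node is a *fork* if its loading is nonzero or at least two of its child branches are open. Let $H$ be the largest number of forks on a path descending from the root, and call $\mathbb EH$ the *mean depth*. It is at most the number of levels, however wide the tree is. Let $\mathcal G_h$ be the weak closure of the set of output laws of gated trees with mean depth at most $h$.

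For example, consider two ways to imitate the uniform law on points $s_1,\dots,s_m$.

- **The chain.** Put loadings $s_1,\ s_2-s_1,\ \dots,\ s_m-s_{m-1}$ along a path, and open its $j$-th branch with probability $g_j=(m-j)/(m-j+1)$. The output is exactly uniform, and $H\le m$.
- **The star.** Join leaves with loadings $s_1,\dots,s_m$ to a root with loading zero, and open each branch with probability $1/m$. Then $H\le2$, and each $s_j$ is output with probability at least $m^{-1}(1-1/m)^{m-1}\ge1/(em)$.

The star loses at most one nat. We will show that, in the worst case, no tree of depth $o(m)$ does better.

### 2.1 The factor models are limits of gated trees

In the two-parameter IBP, the feature probabilities form a Poisson process on $(0,1)$ with intensity $\alpha\theta u^{-1}(1-u)^{\theta-1}du$. The loadings are independent $\mathcal N(0,\sigma_X^2I_D)$ vectors.

The BDT has a similar description. A *lineage* born at time $t_0$ carries independent Poisson processes of *stop points* and *replicate points* on $(t_0,1)\times(0,1)$, with respective intensities
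$$
\lambda_s\theta_s\,u^{-1}(1-u)^{\theta_s-1}\,dt\,du,
\qquad
\lambda_r\theta_r\,u^{-1}(1-u)^{\theta_r-1}\,dt\,du .
$$
One lineage is born at time zero, and each replicate point gives birth to another. A lineage follows a Brownian motion with variance $\sigma_X^2$ from its birthplace, the first starting at the origin. It ends at time one in a feature, whose loading is its final position.

Given this environment, each object independently sends a particle down the first lineage. At a stop point $(t,u)$, a particle stops with probability $u$. At a replicate point $(t,u)$, it continues and, with probability $u$, also sends a copy down the new lineage. The object has the features that its particles reach.

To see that this is the BDT, condition on the earlier objects and consider a stretch travelled by $m$ of their particles. By Poisson thinning, the replicate points that none of them used have intensity $\lambda_r\theta_ru^{-1}(1-u)^{\theta_r+m-1}dt\,du$. The next particle therefore replicates at new points at rate $\lambda_r\theta_r/(\theta_r+m)$. A point used by $n$ of the $m$ particles has a $\mathrm{beta}(n,\theta_r+m-n)$ mark, and is used again with probability $n/(\theta_r+m)$. Stop points behave in the same way. These are the rules in Section 2 of Heaukulani et al. (2014).

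Let $H^*$ be the largest number of replications along one line of descent of a single object's particles, where a replication counts for both resulting particles. Let $\bar H$ be the expectation of $H^*$ given the environment.

**Lemma 1.** *Almost surely, $\nu\in\mathcal G_4$ under the IBP and $\nu\in\mathcal G_{\bar H+3}$ under the BDT. For all $t,h>0$,*
$$
\Pi\{\bar H>h\mid\lambda_r\}\le\exp\{\lambda_r(2e^t-1)-th\}.\tag{1}
$$

**Proof.** Gaussian noise is a weak limit of sums of independent two-point vectors. Such a sum can be added to a gated tree by attaching leaves to the root and changing the root's loading. This raises $H$ by at most two.

The noiseless IBP row is a limit of outputs of stars, which gives the first claim. For the BDT, keep a finite set of lineages that contains the parents of its members. This gives a gated tree whose nodes are the root, the retained birth points and the retained features. Only the features have nonzero loadings. An internal node is a fork only if the object replicates there, so $H\le H^*+1$.

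Given the hyperparameters alone, one object's particles form a birth and death process, contained in a Yule process of rate $\lambda_r$. They visit finitely many lineages, so the truncated outputs converge to the noiseless row. This proves the second claim.

Give a Yule particle weight $e^{tj}$ if there are $j$ splits in its ancestry. A split replaces weight $w$ by total weight $2e^tw$, so the expected total weight at time one is $\exp\{\lambda_r(2e^t-1)\}$. This bounds $\mathbb E[e^{tH^*}\mid\lambda_r]$. Jensen's and Markov's inequalities give (1). ∎

### 2.2 Shallow trees miss Sidon sets

A finite set $S\subset\mathbb Z^D$ is a *Sidon set* if $s_1+s_2=s_3+s_4$, with all four terms in $S$, forces $\{s_1,s_2\}=\{s_3,s_4\}$. The standard basis vectors form one example, and the powers $2,4,\dots,2^m$ along an axis form another. We write $\|\cdot\|$ for the supremum norm and $A^\rho$ for the open $\rho$-neighbourhood of a set $A$.

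**Theorem 1 (Anti-concentration).** *For every $\epsilon>0$ there are $\rho>0$ and $C<\infty$, depending only on $\epsilon$, with the following property. For every dimension $D$, Sidon set $S\subset\mathbb Z^D$, $h\ge1$ and $\nu\in\mathcal G_h$, there is a set $E\subseteq S$ with*
$$
|E|\le Ch\qquad\text{and}\qquad\nu\bigl((S\setminus E)^\rho\bigr)\le\frac1e+\epsilon .
$$

The star shows that $1/e$ cannot be lowered. The chain shows that, for small $\epsilon$, the size of $E$ must be allowed to grow linearly in $h$.

To gain some intuition, note that a sum of two independent diffuse vectors rarely lands in a Sidon set. A tree must therefore let just one of its parts choose the point. That part can be a chain, which serves about $h$ points. Otherwise it is one of many parts that each act rarely, and the chance that exactly one acts is at most about $1/e$.

The following lemma, proved in Appendix A, makes this precise for independent sums. Fix $\eta\in(0,1/8]$ and $\rho\in(0,1/4]$. A finitely supported random vector $X$ is *concentrated* if $\mathbb P\{\|X-\mu\|\le4\rho\}\ge1-\eta$ for some *centre* $\mu$. Otherwise it is *spread*.

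**Lemma 2.** *Let $S$ be a Sidon set, and let $W=x+X_1+\dots+X_n$ with $x$ constant and the $X_i$ independent and finitely supported.*

*(a) There is an integer $L$, depending only on $\eta$, such that $\mathbb P\{W\in S^\rho\}\le\eta$ whenever at least $2L$ of the $X_i$ are spread.*

*(b) Suppose that $n\le T$ and $\rho\le1/(26T)$. Suppose also that each $X_i$ lies within $12\rho$ of its own fixed set of at most $K$ points with probability at least $1-4\eta$. Then some $E\subseteq S$ with $|E|\le C(\eta,T)K$ satisfies*
$$
\mathbb P\{W\in(S\setminus E)^\rho\}\le\eta+\frac1{e(1-4\eta)} .
$$

**Proof of Theorem 1.** It suffices to treat the output $W$ of a gated tree with $\mathbb EH\le h$. Indeed, along a weakly convergent sequence we may pass to a subsequence with the same $E$, and an upper bound on the probability of an open set passes to the limit.

Choose $\eta\le1/8$ with $3\eta+1/(e(1-4\eta))\le1/e+\epsilon$, and take $L$ from Lemma 2. Choose a multiple $T$ of $4L$ with
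$$
(1-2^{-4L})^{T/(4L)}\le\eta,\tag{2}
$$
and put $\rho=1/(26T)$.

For a branch $b$ with lower end $v$, set $X_b=0$ if $b$ is closed. If $b$ is open, set $X_b=x_v+\sum_{b'}X_{b'}$, summing over the child branches of $v$. A *forest* is a set $F$ of branches, none of which lies below another. Put $X_F=\sum_{b\in F}X_b$, and call $F$ concentrated or spread according as $X_F$ is.

Let $F_0$ be the set of child branches of the root. If $F_0$ is concentrated, Lemma 2(b) with $n=K=1$ finishes the proof. We therefore assume that it is spread.

**(i) Scanning a forest.** To *scan* a spread forest $F$, keep a vector $x$ and two forests $A$ and $P$, starting from $(x,A,P)=(0,\emptyset,F)$. While $A$ is concentrated and $P$ is spread, do the following.

- If $|P|\ge2$, divide $P$ by a fixed rule into nonempty parts $P'$ and $P''$, named so that $P''$ is spread if either part is. Replace $(A,P)$ by $(A\cup P',P'')$.
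- If $P=\{b\}$, inspect $b$. If it is closed, the scan *exits*. If it is open, add the loading at its lower end to $x$, and replace $P$ by the child branches of that node.

As long as the inspected branches are open, $X_F=x+X_A+X_P$. The sequence of states is deterministic until an exit, and it is finite. The branches $b_1,\dots,b_\ell$ due for inspection are consecutive on a descending path. Let $v_i$ be the lower end of $b_i$.

Let $\xi_i$ denote the random vector $x+X_A$ for the state in which $b_i$ is inspected. Each $\xi_i$ is concentrated, with some centre $\mu_i$. The family $(\xi_i)$ is independent of the states of $b_1,\dots,b_\ell$, and
$$
\xi_{i+1}-\xi_i=x_{v_i}+\sum_{b\text{ a sibling of }b_{i+1}}X_b .\tag{3}
$$

A scan ends in one of three ways.

1. It exits at some $b_i$. Then $X_F=\xi_i$.
2. There is no exit, and the final $P$ is concentrated. If the last move was a division, both parts were concentrated, as was the previous $A$. If it was an inspection, $A$ is still concentrated. Either way $X_F$ is a constant plus at most three concentrated vectors, so it lies within $12\rho$ of a fixed point $\mu_*$ with conditional probability at least $1-3\eta$.
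3. There is no exit, and the final $A$ and $P$ are both spread. We then say that $F$ *splits* into $A$ and $P$.

Let $p(F)$ be the probability that $F$ splits. Whether it does depends only on the states of $b_1,\dots,b_\ell$.

**(ii) Exploring the tree.** Keep a pool of spread forests, initially $\{F_0\}$. At each step, remove a member with the largest $p(F)$, breaking ties by a fixed rule, and reveal only whether it splits. If it does, add its two parts to the pool. Otherwise declare it *finished*. Stop when the pool is empty or has $2L$ members.

From any state, the exploration stops within $4L$ more steps with probability at least $2^{-4L}$. To see this, follow one particular sequence of outcomes. While the largest $p(F)$ exceeds $1/2$, let the chosen forest split. Fewer than $2L$ such steps fill the pool. If the largest $p(F)$ is ever at most $1/2$, let all members fail to split in turn. Fewer than $2L$ such steps empty the pool. Each prescribed outcome has conditional probability at least $1/2$, which proves the claim.

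By (2), the exploration stops within $T$ steps with probability at least $1-\eta$. Call its full sequence of revealed answers the *transcript*. There are at most $2^T$ transcripts of length at most $T$. Call one of these *good* if its probability is at least $\eta2^{-T}$. The transcript is then good with probability at least $1-2\eta$.

Condition on a good transcript $\tau$. The output is a constant plus the vectors $X_F$ of the finished forests and the pooled forests. These involve disjoint sets of branches and are conditionally independent. A pooled forest keeps its original law, and a finished forest is conditioned only on not splitting. The upper ends of the branches in all these forests are reached.

If the pool is full, Lemma 2(a) gives $\mathbb P\{W\in S^\rho\mid\tau\}\le\eta$, and we put $E_\tau=\emptyset$. It remains to treat an empty pool, for which there are at most $T$ finished forests.

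**(iii) A finished forest has few typical values.** Fix a finished forest $F$, and use the notation of its scan. Put $i_1=1$, and let $i_{j+1}$ be the first index $i>i_j$ with $\|\mu_i-\mu_{i_j}\|>8\rho$, for as long as such indices exist. Set
$$
k=\lceil2^{T+1}h/\eta^2\rceil .
$$
Call an exit at $b_i$ *late* if $i_{k+1}$ exists and $i>i_{k+1}$.

Given $\tau$ and a late exit, the branches $b_1,\dots,b_{i_{k+1}}$ are open and $(\xi_i)$ has its original law. For each $j\le k$, the separation of the centres gives $\xi_{i_{j+1}}\ne\xi_{i_j}$ with probability at least $1-2\eta\ge1/2$. By (3), this implies that some $v_i$ with $i_j\le i<i_{j+1}$ has a nonzero loading or a second open child branch, and so is a fork. All these nodes lie on one path. Hence
$$
h\ge\mathbb EH\ge\frac k2\,\mathbb P\{\tau\}\,\mathbb P\{\text{late exit}\mid\tau\},
$$
so a late exit has conditional probability at most $\eta$.

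Given any exit that is not late, $X_F$ lies within $12\rho$ of one of the centres $\mu_{i_j}$, $j\le k+1$, with probability at least $1-\eta$. Add the point $\mu_*$ to cover the second ending. Then, given $\tau$, the vector $X_F$ satisfies the hypothesis of Lemma 2(b) with $K=k+2$.

**(iv) Collecting the exceptional points.** Lemma 2(b) supplies a set $E_\tau$ for each good transcript with an empty pool. Let $E$ be the union of all the $E_\tau$. Since $h\ge1$,
$$
|E|\le2^TC(\eta,T)(k+2)\le Ch .
$$
Averaging over transcripts gives
$$
\mathbb P\{W\in(S\setminus E)^\rho\}\le2\eta+\eta+\frac1{e(1-4\eta)}\le\frac1e+\epsilon .\qquad∎
$$

### 2.3 A lower bound on the regret

Let $f_{S,\sigma}$ be the uniform mixture of the laws $\mathcal N(s,\sigma^2I_D)$ over $s\in S$. A mixture over environments can fit data better than any single environment does. We therefore need one test that rejects all shallow trees at once.

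**Theorem 2 (Depth lower bound).** *For every $\epsilon\in(0,1)$ there is $c>0$, depending only on $\epsilon$, such that the following holds. Let $S\subset\mathbb Z^D$ be a Sidon set with $m$ elements, and suppose that*
$$
0<\sigma\le c/\sqrt{\log(2D)},\qquad1\le h\le c\min\{m,N\}.
$$
*Then every prior $\Pi$ on the law $\nu$ of a row satisfies*
$$
R_N(f_{S,\sigma})\ge(1-\epsilon)\min\Bigl\{N,\ \log\frac1{\Pi\{\nu\notin\mathcal G_h\}}\Bigr\}-2 .
$$
*In particular, if $cm\ge1$, then $\mathrm{KL}(f_{S,\sigma}\,\|\,\nu)\ge1-\epsilon$ for every $\nu\in\mathcal G_{cm}$.*

**Proof.** For small $\delta>0$, let $\kappa<1$ be the Kullback–Leibler divergence of the Bernoulli law with mean $1-\delta$ from the one with mean $1/e+\delta$. Since $\kappa\to1$ as $\delta\to0$, we may fix $\delta<1/4$ with $(1-\delta)\kappa\ge1-\epsilon$. Take $\rho$ and $C$ from Theorem 1, applied with $\delta$.

Let $\mathcal A$ be the event that, for every $E\subseteq S$ with $|E|\le Ch$, at least $(1-\delta)N$ rows lie in $(S\setminus E)^\rho$.

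**(i) The data pass the test.** Let $n_s$ be the number of rows drawn from the component at $s$. Then $\mathbb E\sum_sn_s^2\le2N^2/\min\{m,N\}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\max_{|E|\le Ch}\sum_{s\in E}n_s\le\Bigl(Ch\;\mathbb E\sum_sn_s^2\Bigr)^{1/2}\le N\sqrt{2Cc}.
$$
The noise in a row has norm at least $\rho$ with probability at most $2De^{-\rho^2/(2\sigma^2)}\le(2D)^{1-\rho^2/(2c^2)}$. Choose $c$ so that this bound and $\sqrt{2Cc}$ are both at most $\delta^2/2$, for every $D$. A row outside $(S\setminus E)^\rho$ has large noise or comes from a component in $E$. Markov's inequality therefore gives $f_{S,\sigma}^{\otimes N}(\mathcal A)\ge1-\delta$.

**(ii) Shallow trees fail it.** Theorem 1 and the Chernoff bound give
$$
\nu^{\otimes N}(\mathcal A)\le e^{-\kappa N},\qquad\nu\in\mathcal G_h.\tag{4}
$$
Let $M$ be the minimum in the statement. Then $q_N(\mathcal A)\le e^{-\kappa N}+\Pi\{\nu\notin\mathcal G_h\}\le2e^{-\kappa M}$. By the data processing inequality,
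$$
R_N\ge f_{S,\sigma}^{\otimes N}(\mathcal A)\log\frac1{q_N(\mathcal A)}-\log2\ge(1-\delta)\kappa M-2\log2 .
$$
For the last claim, let $\Pi$ be a point mass, take $h=cm$, divide by $N$ and let $N\to\infty$. ∎

## 3. Application: The gain over independent features

Both examples of Section 2 can be approximated with positive prior probability, the chain by the BDT and the star by the IBP. The details are in Appendix B. Let $\phi_\sigma$ denote the density of $\mathcal N(0,\sigma^2I_D)$.

**Lemma 3.** *Let $s_1,\dots,s_m\in\mathbb R^D$, with $m\ge2$ and repetitions allowed, and let $0<\delta\le1/(4m)$. Under the BDT there is an event of positive prior probability, independent of $\sigma_Y$, on which*
$$
\nu(y)\ge\frac{1-3m\delta}{m}\sum_{j=1}^m\phi_{\sigma_Y}(y-s_j')\quad\text{for all }y,\tag{5}
$$
*for some points with $\|s'_j-s_j\|\le m\delta$. If every $s_j$ lies in $\{0,1\}^D$, its probability is at least $\delta^{CmD}$, where $C$ depends only on the hyperprior.*

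*Under the IBP, the first assertion holds with the right side of (5) divided by $e$.*

**Lemma 4.** *For every regular $f$ and $\epsilon>0$, there are $m\ge2$ and a nonempty open set of parameters $(s_1,\dots,s_m,\sigma)$ on which $\mathrm{KL}\bigl(f\,\|\,m^{-1}\sum_j\phi_\sigma(\cdot-s_j)\bigr)<\epsilon$.*

We use these with the prior mass bound. For any event $\mathcal E$ of positive prior probability, restricting the integral defining $q_N$ to $\mathcal E$ and applying Jensen's inequality gives
$$
R_N(f)\le\log\frac1{\Pi(\mathcal E)}+N\sup_{\mathcal E}\mathrm{KL}(f\,\|\,\nu).\tag{6}
$$

**Theorem 3 (One nat).** *Fix any dimension $D\ge1$.*

*(a) Every regular density $f$ satisfies*
$$
\lim_{N\to\infty}\frac{R^{\mathrm{BDT}}_N(f)}N=0,\qquad\limsup_{N\to\infty}\frac{R^{\mathrm{IBP}}_N(f)}N\le1 .
$$

*(b) For every $\epsilon\in(0,1)$ there is a finite Gaussian mixture $f$ with*
$$
\liminf_{N\to\infty}\frac{R^{\mathrm{IBP}}_N(f)-R^{\mathrm{BDT}}_N(f)}N\ge1-\epsilon .
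$$

Regret is never negative. Part (a) thus says that no model gains asymptotically more than one nat per row over the IBP, and that no model has a positive asymptotic gain over the BDT.

**Proof.** For (a), pick a point $(s_1,\dots,s_m,\sigma)$ in the open set of Lemma 4. Let $\mathcal E$ be the event of Lemma 3, intersected with $\{|\sigma_Y-\sigma|\le\delta\}$. For small $\delta$, the divergence $\mathrm{KL}(f\,\|\,\nu)$ on $\mathcal E$ is at most $2\epsilon$ under the BDT and at most $1+2\epsilon$ under the IBP. Apply (6), let $N\to\infty$, and then let $\epsilon\to0$.

For (b), take $c$ from Theorem 2 and $m\ge4/c$. Let $S$ consist of the points $2,4,\dots,2^m$ on the first axis, and let $f=f_{S,\sigma}$ with $\sigma=c/\sqrt{\log(2D)}$. The IBP has $\Pi\{\nu\notin\mathcal G_4\}=0$ by Lemma 1. Theorem 2 gives $R_N^{\mathrm{IBP}}(f)\ge(1-\epsilon)N-2$ for $N\ge m$, and (a) completes the proof. ∎

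The proof of (b) works for any Sidon set with $m\ge4/c$ elements, including the standard basis of $\mathbb R^m$. That mixture consists of equally likely, equally spaced clusters and has no hierarchy. The BDT nevertheless gains nearly the most that any model can gain on any regular density. Its posterior also reports a deep tree.

**Corollary (Spurious depth).** *There is an absolute constant $c>0$ with the following property. Let the rows be drawn from $f_{S,\sigma}$, where $S\subset\mathbb Z^D$ is a fixed Sidon set with $m\ge1/c$ elements and $0<\sigma\le c/\sqrt{\log(2D)}$. Then, under the BDT,*
$$
\Pi\{\bar H>cm-3\mid y_1,\dots,y_N\}\to1\quad\text{in probability as }N\to\infty .
$$

**Proof.** Use the notation of the proof of Theorem 2, with $\epsilon=1/2$, $h=cm$ and $f=f_{S,\sigma}$. For each of the finitely many sets $E$ in the test, a row falls outside $(S\setminus E)^\rho$ with probability at most $\delta^2/2+Cc<\delta$. Thus $f^{\otimes N}(\mathcal A)\to1$.

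The posterior probability of $\{\nu\in\mathcal G_h\}$ is $Q_Ne^{\Lambda_N}$, where
$$
Q_N=\int_{\nu\in\mathcal G_h}\frac{\nu^{\otimes N}}{f^{\otimes N}}\,d\Pi,\qquad\Lambda_N=\log\frac{f^{\otimes N}}{q_N}.
$$
By (4), $\mathbb E[Q_N1_{\mathcal A}]\le e^{-\kappa N}$, so $Q_N\le e^{-\kappa N/2}$ with probability tending to one. Theorem 3 gives $\mathbb E\Lambda_N=o(N)$. The negative part of $\Lambda_N$ has mean at most one, because $\mathbb Ee^{-\Lambda_N}=1$. Hence $\Lambda_N/N\to0$ in probability, and the posterior probability of $\mathcal G_h$ vanishes. By Lemma 1, $\bar H\le cm-3$ implies $\nu\in\mathcal G_h$. ∎

## 4. Comparison with a correlated Indian buffet process

Theorem 3 does not say how much data the BDT needs. We now give an example in which the amount is exponential, although another baseline of Heaukulani et al. (2014) learns quickly.

In the IBP-IBP model of Doshi-Velez and Ghahramani (2009), objects choose categories according to one IBP, and categories choose features according to a second. An object has a feature if any of its categories does. We use two-parameter IBPs and independent $\mathcal N(0,\sigma_X^2I_D)$ loadings, as Heaukulani et al. do.

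Take $d$ independent fair binary causes, with one feature for each cause and one for each pair of causes. Precisely, let $D=d(d+1)/2$ and define
$$
s(a):=(\max\{a_i,a_j\})_{i\le j},\qquad S_d:=\{s(a):a\in\{0,1\}^d\},\qquad f_d:=f_{S_d,1/d}.
$$

The set $S_d$ has $2^d$ elements and is a Sidon set. Indeed, suppose that $s(a)+s(a')=s(w)+s(w')$. The diagonal coordinates give $a+a'=w+w'$. Since $\max\{a_i,a_j\}=a_i+a_j-a_ia_j$, we also get $aa^\top+a'a'^\top=ww^\top+w'w'^\top$. Together these imply
$$
(a-a')(a-a')^\top=(w-w')(w-w')^\top .
$$
Thus $a-a'=\pm(w-w')$, and $\{a,a'\}=\{w,w'\}$.

**Theorem 4 (Exponential separation).**

*(a) Suppose that $\lambda_r\sim\mathrm{gamma}(1,1)$, as in Heaukulani et al. (2014). There are absolute constants $c_0>0$, $d_0$ and $N_0$ such that*
$$
R_N^{\mathrm{BDT}}(f_d)\ge c_0N\qquad\text{for }d\ge d_0\text{ and }N_0\le N\le2^d .
$$
*If instead $\lambda_r\le\lambda_0$ almost surely, then $c_0$ can be replaced by $1-\epsilon$ for any $\epsilon\in(0,1)$, with $d_0$ and $N_0$ depending on $\epsilon$ and $\lambda_0$.*

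*(b) For all $d\ge2$ and $N\ge1$, with $C$ depending only on the hyperpriors,*
$$
R_N^{\text{IBP-IBP}}(f_d)\le Cd^4\log(dN),\qquad R_N^{\mathrm{BDT}}(f_d)\le Cd^22^d\log(2^dN).
$$

So the shortfall of the IBP-IBP model vanishes once $N\gg d^4\log d$. Under either assumption in (a), that of the BDT is still bounded below at $N=2^d$, and vanishes once $N\gg d^32^d$.

**Proof.** **(i) The lower bound.** Take $c$ from Theorem 2, applied with $\epsilon/2$. For large $d$ we have $1/d\le c/\sqrt{\log(2D)}$. For $4/c\le N\le2^d$, Theorem 2 with $h=cN$ and Lemma 1 give
$$
R_N^{\mathrm{BDT}}(f_d)\ge(1-\epsilon/2)\min\bigl\{N,\ -\log\Pi\{\bar H>cN-3\}\bigr\}-2 .
$$
If $\lambda_r\le\lambda_0$, then (1) with $t=2/c$ makes the prior probability at most $e^{-N}$ for large $N$. If $\lambda_r\sim\mathrm{gamma}(1,1)$, then (1) with $t=1$ gives
$$
\Pi\{\bar H>x\}\le\Pi\{\lambda_r>x/6\}+e^{(2e-1)x/6-x}\le2e^{-x/6}.
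$$
Both claims in (a) follow, the first by fixing $\epsilon=1/2$. This argument uses nothing about the prior on the loadings or on $\sigma_Y$.

**(ii) The upper bound for the BDT.** For $\delta\le1$, the event $d^2\le1/\sigma_Y^2\le(1+\delta)d^2$ has prior probability at least $\delta e^{-2d^2}$. On this event, let $f'$ be obtained from $f_d$ by changing the noise level to $\sigma_Y$ and moving each centre by at most $\Delta$. Joint convexity of the divergence and the Gaussian formula give
$$
\mathrm{KL}(f_d\,\|\,f')\le D\delta^2+Dd^2\Delta^2.\tag{7}
$$
Apply Lemma 3 with $m=2^d$ and $\delta=1/(4NmD)$, so that $\Delta=m\delta$. By (5) and (7), $\mathrm{KL}(f_d\,\|\,\nu)\le C/N$ on an event of prior probability at least $\delta^{CmD}$. Now use (6).

**(iii) The upper bound for the IBP-IBP model.** Put $\delta=1/(4ND^2)$. Appendix B.3 gives an event of prior probability at least $\delta^{CD^2}$, independent of $\sigma_Y$, on which $\nu\ge(1-3d\delta)f'$ with $\Delta=D\delta$. Intersect it with the event for $\sigma_Y$ above. Then (7) gives $\mathrm{KL}(f_d\,\|\,\nu)\le C/N$, and (6) gives the result. ∎

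## 5. Conclusion and future work

For a fixed regular density and a growing sample, dependence between features is worth at most one nat per row in the linear Gaussian model. This constant is sharp, and the beta diffusion tree collects all of the available gain. In the worst case it can do so only with very deep trees, which act as lists of mixture components. A gain over the IBP is therefore not by itself evidence of a hierarchy in the data.

Several questions remain. Our constants do not depend on the dimension, but their dependence on $\epsilon$ is far too poor for numerical use, and the true dependence in Theorem 1 is open. We have not determined the limiting gain for an individual density, or the largest gain when $N$ is comparable to $D$. A factor of order $d^3$ also separates the two sample sizes for the BDT in Theorem 4. Finally, the example of Section 4 suggests studying diffusion models in which branches can merge, so that a feature can have two parents.

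## Appendix A. Independent sums near a Sidon set

We prove Lemma 2. Call a value $u$ of a random vector $U$ *$\beta$-light* if $\mathbb P\{\|U-u\|\le2\rho\}\le\beta$, and *heavy* otherwise.

### A.1 Two light summands

If $U$ and $V$ are independent and $x$ is constant, then
$$
p:=\mathbb P\{U\text{ and }V\text{ take }\beta\text{-light values},\ x+U+V\in S^\rho\}\le(2\beta)^{1/4}.\tag{8}
$$

To prove this, take independent copies $U_1,U_2$ of $U$ and $V_1,V_2$ of $V$. Two applications of the Cauchy–Schwarz inequality show that all four pairs $(U_i,V_j)$ satisfy the event with probability at least $p^4$. In that case, let $s_{ij}\in S$ be at distance less than $\rho$ from $x+U_i+V_j$.

The integer vector $s_{11}+s_{22}-s_{12}-s_{21}$ has norm less than $4\rho\le1$, so it is zero. The Sidon property gives $s_{11}=s_{12}$ or $s_{11}=s_{21}$. Hence $\|V_1-V_2\|<2\rho$ or $\|U_1-U_2\|<2\rho$. Given light values of $U_1$ and $V_1$, this has probability at most $2\beta$. Thus $p^4\le2\beta$.

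### A.2 Many spread summands

We use the following theorem of Kleitman (1970); see also Bollobás (1986, §4). *If $n$ vectors in a normed space have norms greater than $\ell$, then at most $\binom n{\lfloor n/2\rfloor}$ of the $2^n$ subsets have their sum in any given set of diameter at most $\ell$.*

Let $X_1,\dots,X_L$ be independent and spread. Generate each by drawing two independent copies and choosing between them with a fair coin. The two copies are more than $4\rho$ apart with probability at least $\eta$. Suppose that $n$ pairs are so separated, and condition on all the pairs and on the coins of the other pairs. By Kleitman's theorem, the sum lies in any given ball of radius $2\rho$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$.

Every value of the sum is therefore $\beta_L$-light, where
$$
\beta_L=\mathbb E\bigl(1+\mathrm{Bin}(L,\eta)\bigr)^{-1/2}\to0\qquad\text{as }L\to\infty .
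$$
Choose $L$ with $(2\beta_L)^{1/4}\le\eta$. Part (a) follows by applying (8) to two disjoint groups of $L$ spread summands, conditionally on the remaining summands.

### A.3 Few summands with short lists of values

For part (b), choose $\beta\in(0,1)$ with $T^2(2\beta)^{1/4}\le\eta$. Apply (8) to each pair of summands, conditionally on the others. The probability that $W\in S^\rho$ and at least two summands are light is then at most $\eta$.

The heavy values of $X_i$ can be covered by at most $1/\beta$ balls of radius $4\rho$. To see this, take a maximal set of heavy values at mutual distances greater than $4\rho$. The balls of radius $2\rho$ around them are disjoint, and each has probability greater than $\beta$.

Let $J_i$ be the event that $X_i$ is light and lies more than $12\rho$ from its given set of at most $K$ points. Suppose that at most one summand is light and that no $J_i$ occurs. Then $W$ lies within $12T\rho$ of one of at most $2TK\beta^{-T}$ fixed points. Let $E$ consist of the elements of $S$ at distance less than $13T\rho\le1/2$ from those points. Each point contributes at most one element, so $|E|\le2TK\beta^{-T}$. In the case under consideration, $W\notin(S\setminus E)^\rho$.

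Apart from an event of probability at most $\eta$, the event $W\in(S\setminus E)^\rho$ therefore requires exactly one $J_i$ to occur. These events are independent, with probabilities $p_i\le4\eta$. Writing $\lambda=\sum_ip_i$, we have
$$
\sum_ip_i\prod_{j\ne i}(1-p_j)\le\frac{\lambda e^{-\lambda}}{1-4\eta}\le\frac1{e(1-4\eta)} .\qquad∎
$$

## Appendix B. Details on the upper bounds

Restrict the hyperparameters other than $\sigma_Y$ to a compact subset of their range that has positive prior probability. Constants below depend only on this set and its probability.

We use one estimate for the Poisson processes of Section 2.1. Let $\delta\le1/4$, and prescribe finitely many disjoint windows, possibly none, in which all marks $u$ are at least $\delta$. If the windows have intensities $I_1,\dots,I_n$, then
$$
\mathbb P\{\text{each window has exactly one point, and the other marks sum to at most }\delta\}\ge\delta^C\prod_iI_i.\tag{9}
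$$
Indeed, for a small constant $c\le1$, the marks below $c\delta$ have expected sum at most $\delta/2$. Their sum is thus at most $\delta$ with probability at least $1/2$. The remaining points are independent of these and have total intensity at most $C\log(1/\delta)$. The Poisson formula gives (9).

### B.1 Prior mass of the chain and the star

We prove Lemma 3. Put $g_j=(m-j)/(m-j+1)$ for $j\le m$.

Under the BDT, let lineage 1 be the initial one. For $j<m$, require lineage $j$ to have exactly one replicate point in
$$
\Bigl(\frac{j-1}{2m},\frac j{2m}\Bigr)\times(g_j,g_j+\delta),
$$
and call the lineage born there $j+1$. On each of the $m$ lineages, require the stop marks to sum to at most $\delta$, and likewise the other replicate marks. In each window $1-u\ge1/m-\delta\ge\delta$, so its intensity is at least $\delta^C$. By (9), these requirements hold with probability at least $\delta^{Cm}$.

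Given such an environment, an object has exactly the features $1,\dots,j$ with probability at least
$$
(1-\delta)^{2m}g_1\cdots g_{j-1}(1-g_j-\delta)\ge\frac{1-3m\delta}m .
$$
Require also that $\|x_j-(s_j-s_{j-1})\|\le\delta$ for every $j$, where $s_0=0$. Then (5) holds with $s_j'=x_1+\dots+x_j$.

Given the Poisson points, each coordinate of these $m$ loadings is a centred Gaussian vector with covariance $\sigma_X^2V$, independently across coordinates. The lineages move independently after time $1/2$, and the entries of $V$ lie in $[0,1]$. Hence $\frac12I_m\preceq V\preceq mI_m$, and the requirement on the loadings has positive probability. If every $s_j$ lies in $\{0,1\}^D$, that probability is at least
$$
(2\delta)^{mD}(2\pi m\sigma_X^2)^{-mD/2}e^{-4mD/\sigma_X^2}\ge\delta^{CmD}.
$$

Under the IBP, divide $(1/m,1/m+\delta)$ into $m$ windows and apply (9). Require the loading of the $j$-th selected feature to be within $\delta$ of $s_j$. This event has positive probability. On it, an object has only that feature with probability at least
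$$
\frac1m\Bigl(1-\frac1m-\delta\Bigr)^{m-1}(1-\delta)\ge\frac{1-2m\delta}{em}.\qquad∎
$$

### B.2 Approximation by finite mixtures

We prove Lemma 4. Suppose that densities $\psi_n$ converge almost everywhere to a density $\psi$ and share a lower bound $ce^{-C\|y\|^2}$. Since $f$ is regular, the reverse Fatou lemma gives
$$
\limsup_n\mathrm{KL}(f\,\|\,\psi_n)\le\mathrm{KL}(f\,\|\,\psi).\tag{10}
$$

Let $\psi=(1-\gamma)f+\gamma\phi_1$, with $\gamma>0$ so small that $\mathrm{KL}(f\,\|\,\psi)\le-\log(1-\gamma)<\epsilon$. By (10), $\mathrm{KL}(f\,\|\,\psi*\phi_\sigma)<\epsilon$ for some small $\sigma>0$.

Next choose points $s_1,s_2,\dots$ whose empirical laws converge weakly to $\psi$. The mixtures $m^{-1}\sum_{j\le m}\phi_\sigma(\cdot-s_j)$ converge pointwise to $\psi*\phi_\sigma$. For large $m$ they share a Gaussian lower bound, because a fixed positive fraction of the points lie in the unit ball. By (10), one of them with $m\ge2$ has divergence below $\epsilon$. A last application of (10) shows that this persists under small changes to $(s_1,\dots,s_m,\sigma)$. ∎

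### B.3 Prior mass in the IBP-IBP model

Let $\delta\le1/(4D^2)$. We impose three requirements.

**(i) Categories.** Divide $(1/2,1/2+\delta)$ into $d$ equal windows. Require one category probability in each, with all other category probabilities summing to at most $\delta$. By (9), this has probability at least $\delta^{Cd}$. An object then has any prescribed subset of these $d$ categories, and no others, with probability at least $(1-\delta)(1/2-\delta)^d\ge(1-3d\delta)2^{-d}$.

**(ii) Connections.** The features chosen by these categories form an IBP matrix with $d$ rows. The numbers of columns with the various nonzero patterns are independent Poisson variables. A pattern with $n$ ones has mean $\alpha\theta B(n,\theta+d-n)$, where $B$ is the beta function. This is at least $d^{-C}$ for $n\le2$, and the means of all the patterns sum to at most $C\log d$. Require one column for each singleton and each pair, and no other columns. This has probability at least $d^{-CD}$.

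**(iii) Loadings.** Require each of these $D$ features to have a loading within $\delta$ of the corresponding standard basis vector of $\mathbb R^D$. This has probability at least $\delta^{CD^2}$.

Together the requirements have probability at least $\delta^{CD^2}$. When they hold, an object with category vector $a$ and no other categories has a noiseless row within $D\delta$ of $s(a)$. This is the event used in Theorem 4.
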